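# A near-linear Hirsch bound for feasible directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized feasible directions method moves along a fixed finite set of directions that positively spans every cone of feasible directions of a polyhedron. We determine, up to a polylogarithmic factor, the worst-case number of moves that this restriction forces. In a pointed polyhedron defined by $m$ inequalities, any two points are joined by $O(m\log^5 m)$ feasible moves along any such set. Equivalently, they are joined by a polygonal path inside the polyhedron with $O(m\log^5 m)$ segments, each parallel to an edge. The bound does not depend on the numerical data or on the number of directions, and a box requires $m/2$ moves. The moves need not be maximal or monotone in an objective. The proof also shows that, at every relative interior point, the directions capture a fraction $\Omega(1/(n\sqrt{\log (n+1)}))$ of the steepest descent in the local norm, where $n$ is the dimension. This fraction is optimal up to the logarithmic factor.

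*Keywords:* Feasible directions; Positive spanning sets; Edge directions; Hirsch bound; Constrained optimization

## 1. Introduction

### 1.1. Problem formulation

Beck and Hallak [3] consider the problem

$$\min\{f(x):=h(x)-g(x): x\in C\},\qquad C=\{x: Ax\le b\}, \tag{P}$$

with $h$ continuously differentiable, $g$ convex and real-valued, and $A$ a matrix with $m$ rows. Their regularized feasible directions search (RFDS) fixes in advance a *complete feasible directions set* $V_C$. This is a finite set that contains generators for the cone of feasible directions at every point of $C$. Every update has the form

$$x\leftarrow x+tv,\qquad v\in V_C,\quad t\ge 0,\quad x+tv\in C. \tag{1.1}$$

They prove that completeness rules out jamming: all accumulation points of RFDS are stationary.

Completeness is an infinitesimal property. It says nothing explicit about the angles between the directions or about the lengths of feasible moves. It therefore leaves open whether some polyhedra force every method of the form (1.1) to be slow, whatever its directions and stepsizes. We ask:

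*How many updates (1.1) are needed to get from one point of $C$ to another, for instance from a starting point to a solution of (P)?*

Throughout, $C$ is nonempty and pointed, and $m\ge2$. Our main result, Theorem 5.1, is that $O(m\log^5m)$ updates always suffice. The implied constant is absolute, and boxes show that the bound is optimal up to the logarithmic factor.

**Literature.** Directions that conform to linear constraints are standard in direct search [11]. The estimates there involve the cosine measure of the directions, which enters as a parameter of the problem. Greenstein and Hallak [7] obtain stationary accumulation points by random exploration, and do not restrict the directions to a finite set.

The smallest complete set consists of the edge directions of $C$, so our question is a relaxation of the Hirsch problem on the length of paths in the graph of $C$. The original Hirsch bound is false [16]. The known general upper bounds are quasi-polynomial [8,12], and the existence of a polynomial bound is open. Polytopes with few edge directions are algorithmically tractable [15], but the number of edge directions is exponential in general.

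Another relaxation permits all *circuits* of $A$, that is, all directions that become edge directions for some right-hand side. Borgwardt, De Loera and Finhold [4] compare several versions of it. With free stepsizes, a conformal decomposition gives a circuit walk of at most $\dim C$ steps. With maximal stepsizes, Natura [14] recently proved a strongly polynomial bound. Neither result applies to (1.1), since a complete set need not contain all circuits. We know of no published polynomial bound for feasible walks along actual edge directions.

The proof has three parts. Section 3 shows that a chord of $C$ can be followed by steps along edge directions, at a cost nearly linear in the rank of the constraints that must be controlled. Section 4 connects the slack vectors of two points by $O(m\log m)$ rescalings, each of nearly rank one. Section 5 combines these facts by divide and conquer.

Several tools are borrowed. Perturbing a linear objective to control a path on the skeleton goes back to the shadow-vertex analyses of Kelner and Spielman [9] and of Dadush and Hähnle [5]. We also use spectral sparsification [2] and Spencer's hyperbolic cosine potential [17].

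The main theorem asserts the existence of a short walk. Its stepsizes are not those of an exact line search, so it implies neither a convergence rate for RFDS nor a bound on the graph diameter.

**Notation.** Inequalities, absolute values, maxima and quotients of vectors are taken entrywise. The entrywise product is $\omega\circ v$, the all-ones vector is $\mathbf 1$, and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_s:=\|v/s\|$ for a positive vector $s$. Logarithms are natural, and all constants in $O(\cdot)$ are absolute.

## 2. Mathematical preliminaries: complete sets, slack coordinates and sparsification

Let $D_x$ be the cone of feasible directions of $C$ at $x$, and let $\operatorname{pos}(S)$ be the set of nonnegative combinations of $S$.

**Definition 2.1** *(Complete set, cf. [3, Section 3.1]).* A finite set $V$ is **complete** if $D_x=\operatorname{pos}(V\cap D_x)$ for every $x\in C$.

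Let $E$ consist of both orientations of the direction of each edge of $C$, bounded or not. We will use the following observation:

$(\ast)$ If the lineality space of $\operatorname{pos}(S)$ is a line, then $S$ contains both orientations of that line.

Indeed, if a vector of the lineality space is a positive combination of some generators, then those generators also lie in the lineality space.

**Lemma 2.1.** *The set $E$ is complete. Every complete set contains $E$, up to positive scaling.*

**Proof.** At a vertex $w$, the cone $D_w$ is generated by the edges at $w$. Let $x$ lie in the relative interior of a face $G$ with vertex $w$. Then $D_x=D_w+\operatorname{span}(G-w)$, and this span is generated by the edges of $G$ at $w$, taken with both signs. Thus $E$ is complete. For the second claim, apply $(\ast)$ at a relative interior point of an edge. □

**Definition 2.2** *(Steps and walks).* A **step** is a real multiple of an element of $E$. A **walk** is a finite sequence of points of $C$ whose consecutive differences are steps.

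By Lemma 2.1, a walk is a sequence of updates (1.1) for every choice of $V_C$. The reverse of a walk is a walk.

**Example 2.1** *(Box constraints).* The box $[0,1]^n$ has $m=2n$, and a step changes one coordinate. A walk between opposite vertices needs $m/2$ steps.

From now on, we identify a point of $C$ with its slack vector $b-Ax$. This identification is injective because $C$ is pointed. We disregard the case in which $C$ is a single point, and delete the coordinates that vanish on all of $C$. By repeating coordinates, we restore their number and make it larger than a suitable absolute constant. We thus have

$$C=(x+W)\cap\mathbb R^m_+\quad\text{for every }x\in C,$$

where $W$ is a subspace of dimension $n=\dim C\le m$, and $C$ contains a positive vector. We use the largeness of $m$ without further mention to absorb constants into powers of $m$.

**Lemma 2.2** *(Sparsification).* *Let $\varphi_i$, $i\in B$, be finitely many linear functionals spanning a space of dimension at most $r$, where $r\ge1$. Let $\nu$ be a probability vector on $B$. There is a vector $\nu'\ge0$ with at most $8r$ nonzero entries such that $\sum_i\nu'_i\le18$, $\sum_i\sqrt{\nu'_i}\le12\sqrt r$, and pointwise*

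$$\max\Big\{\sum_i\nu_i\varphi_i^2,\ \frac1r\max_i\varphi_i^2\Big\}\le\sum_i\nu'_i\varphi_i^2 .$$

**Proof.** The Kiefer–Wolfowitz theorem [10] gives a probability vector $\pi$ with $\max_i\varphi_i^2\le r\sum_i\pi_i\varphi_i^2$.

By the theorem of Batson, Spielman and Srivastava [2], a sum $M$ of positive semidefinite rank-one matrices of order $k$ has a nonnegative reweighting $M'$ with at most $4k$ terms and $M\preceq M'\preceq9M$. Apply this to the vectors $(\varphi_i,1)\in\mathbb R^{r+1}$ with weights $\nu_i+\pi_i$. The first $r$ coordinates give the displayed inequality, and the last gives $\sum_i\nu'_i\le18$. The remaining bound is the Cauchy–Schwarz inequality. □

**Lemma 2.3** *(Log-concave variables, see [13, Section 5]).* *Let $\zeta\ge0$ have a log-concave density $\psi$ and mean $\mu$. Then*

$$\mathbb E\zeta^2\le2\mu^2,\qquad \mathbb P(\zeta\ge\mu)\ge1/e,\qquad \sup\psi\le8\psi(\mu).$$

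## 3. Following a chord with edge directions

### 3.1. One well-conditioned step

The following estimate is the source of all the edge directions used in the interior of $C$.

**Theorem 3.1** *(Short step).* *Let $p,q\in C$, let $c$ be a linear functional, and let $\omega\in\mathbb R^m_+$ have at most $k$ nonzero entries, where $k\ge1$. There is a step $v$ with*

$$c(v)=c(q-p),\qquad \|\omega\circ v\|\le24\sqrt{\log(k+1)}\,\max\{\omega^Tp,\ \omega^Tq\}.$$

**Proof.** If $c(q-p)=0$, take $v=0$. Otherwise only finitely many steps satisfy $c(v)=c(q-p)$. It is therefore enough to prove the bound with the maximum replaced by an arbitrary larger number $\beta$.

Define an affine map $\Phi(y)=(z,t)\in\mathbb R^k\times\mathbb R$. The vector $z$ lists the numbers $\omega_iy_i/\beta$ on a set of $k$ coordinates covering the support of $\omega$, padded with zeros if necessary, and

$$t=\frac{2c(y)-c(p)-c(q)}{c(q-p)}.$$

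Put $Q=\Phi(C)\cap\{|t|\le1\}$. This is a pointed polyhedron on which $z\ge0$. The segment $\Phi([p,q])$ provides, for each $t\in[-1,1]$, a point $(z,t)\in Q$ with $\mathbf 1^Tz\le1$.

Let $\Phi'$ be the linear part of $\Phi$. Let $\varepsilon\in[0,\infty]$ be the least number such that

$$|\tau|\le\varepsilon\|a\|\quad\text{for all }(a,\tau)\in\Phi'(E). \tag{3.1}$$

Set $L=\log(k+1)$. We show that $\varepsilon\ge1/(12\sqrt L)$. Scaling an extremal direction so that $\tau=2$ then proves the theorem. We may assume that $\varepsilon$ is finite.

Every edge direction $(a,\tau)$ of $Q$ satisfies the inequality in (3.1). This is trivial if $\tau=0$. Otherwise a relative interior point $\Phi(y)$ of the edge has $|t|<1$. The cone of feasible directions of $Q$ there is $\Phi'(D_y)$, so Lemma 2.1 and $(\ast)$ show that the edge is parallel to an element of $\Phi'(E)$.

For $\xi>0$ and $\theta\in\mathbb R$, define

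$$F(\xi,\theta)=\max\{\theta t-\xi^Tz:(z,t)\in Q\}.$$

This function is convex and piecewise linear. Across a wall between two pieces, its gradient jumps by $(-a,\tau)$, where $(a,\tau)$ is an edge vector of $Q$. Its distributional Hessian is therefore a sum of matrices $(-a,\tau)(-a,\tau)^T$ multiplied by nonnegative measures on the walls. Consequently, as measures,

$$\partial_\theta^2F\le\varepsilon^2\sum_{i=1}^k\partial_{\xi_i}^2F. \tag{3.2}$$

Let $\xi\in(L,4L)^k$, and let $(z,t)$ be a maximizer. Comparison with the point of $\Phi([p,q])$ having the same $t$ gives $\xi^Tz\le4L$, so $\mathbf 1^Tz\le4$. Comparison with $\Phi(p)$ and $\Phi(q)$ gives $\theta t\ge|\theta|-4L$.

Now convolve $F$ with a smooth probability kernel of radius less than $L$, and keep the name $F$. On $[2L,3L]^k\times[-9L,9L]$, inequality (3.2) holds pointwise. With $z_i:=-\partial_{\xi_i}F$, the preceding bounds give

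$$z_i\ge0,\qquad\sum_iz_i\le4,\qquad\partial_\theta F(\xi,9L)-\partial_\theta F(\xi,-9L)\ge1 .$$

Let the $\xi_i$ be independent, with density $\chi(\sigma)=e^\sigma/(e^{3L}-e^{2L})$ on $[2L,3L]$. Then $\chi'=\chi$ and $\chi(2L)=1/k$. Integration by parts gives

$$\int_{2L}^{3L}(\partial_{\xi_i}^2F)\,\chi\,d\xi_i=\big[-z_i\chi\big]_{2L}^{3L}+\int_{2L}^{3L} z_i\chi\,d\xi_i\le\frac4k+\int_{2L}^{3L} z_i\chi\,d\xi_i .$$

Hence $\mathbb E\sum_i\partial_{\xi_i}^2F\le8$ for every $\theta\in[-9L,9L]$. By (3.2),

$$1\le\int_{-9L}^{9L}\mathbb E\,\partial_\theta^2F\,d\theta\le144L\varepsilon^2.\qquad\square$$

A first consequence is a quantitative form of the stationarity test [3, Theorem 2.1]. For $x$ in the relative interior of $C$, the *local norm* on $W$ is $|d|_x=\max_i|d_i|/x_i$. Its unit ball is $(C-x)\cap(x-C)$.

**Corollary 3.1** *(Stationarity via edge directions).* *Let $\kappa=576\,n\sqrt{\log(8n+1)}$. At every relative interior point $x$, the objective of (P) satisfies*

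$$\min_{v\in E}\frac{f'(x;v)}{|v|_x}\le\frac1\kappa\min_{d\in W,\ |d|_x\le1}f'(x;d).$$

**Proof.** Let $d$ attain the minimum on the right. Since $f'(x;\cdot)$ is a minimum of linear functionals, there is a linear $c\ge f'(x;\cdot)$ with $c(d)=f'(x;d)\le0$. If $c(d)=0$, the claim follows from $E=-E$.

Otherwise apply Lemma 2.2 to $\varphi_i(v)=v_i/x_i$, with $r=n$ and any $\nu$. Then apply Theorem 3.1 with $p=x$, $q=x+d\le2x$ and $\omega_i=\sqrt{\nu'_i}/x_i$. The resulting step satisfies $f'(x;v)\le c(d)<0$ and $|v|_x\le\sqrt n\,\|\omega\circ v\|\le\kappa$. □

The sum of the coordinates, considered at the center of $[0,1]^n$, shows that $\kappa$ cannot be smaller than $n$.

### 3.2. Tracking a set of constraints

**Definition 3.1** *(Rank at a scale).* Let $u>0$ and $r\in[m]$. A set $B\subseteq[m]$ has **rank at most $r$ at scale $u$** if some subspace $U\subseteq W$ of codimension at most $r$ satisfies

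$$|v_i|/u_i\le m^{-2}\|v\|_u\quad\text{for all }v\in U,\ i\in B .$$

Taking $U=\{0\}$ shows that $[m]$ has rank at most $n$ at every scale.

**Lemma 3.1.** *Let $p,q\in C$ satisfy $p,q\le u$, and let $B$ have rank at most $r$ at scale $u$. There is a number $K=O(r\log m)$, $K\ge1$, with the following property. For every probability vector $\nu$ on $B$ and every linear functional $c$, some step $v$ satisfies*

$$c(v)=c(q-p),\qquad\sum_{i\in B}\nu_i\frac{v_i^2}{u_i^2}\le K,\qquad\max_{i\in B}\frac{|v_i|}{u_i}\le K,\qquad\|v\|_u\le m^2 .$$

**Proof.** Let $\Pi$ be the orthogonal projection of $W$ onto $U$ with respect to $\|\cdot\|_u$. The functionals $\varphi_i(v)=(v-\Pi v)_i/u_i$, $i\in B$, span a space of dimension at most $r$, and

$$|v_i/u_i-\varphi_i(v)|\le m^{-2}\|v\|_u. \tag{3.3}$$

Take $\nu'$ from Lemma 2.2, extend it by zero outside $B$, and put $\omega_i=(\sqrt{\nu'_i}+1/m)/u_i$. Then $\omega^Tu\le13\sqrt r$. Theorem 3.1 gives a step with $c(v)=c(q-p)$ and

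$$\|\omega\circ v\|\le R:=312\sqrt{r\log(m+1)} .$$

In particular $\|v\|_u\le mR\le m^2$, so the right side of (3.3) is at most $1$. Therefore

$$\Big(\sum_i\nu'_i\varphi_i(v)^2\Big)^{1/2}\le R+\sqrt{18}\le2R.$$

Lemma 2.2 and (3.3) now give $\sum_{i\in B}\nu_iv_i^2/u_i^2\le(2R+1)^2$ and $\max_{i\in B}|v_i|/u_i\le2R\sqrt r+1$. Take $K=9R^2$. □

**Lemma 3.2** *(Tracking).* *Under the assumptions of Lemma 3.1, there are $N=O(r\log^2m)$ steps $v^1,\dots,v^N$ with $\|v^j\|_u\le m^2/N$ and*

$$\Big|\sum_{j\le k}v^j_i-\frac kN(q_i-p_i)\Big|\le\frac{u_i}8\quad\text{for all }i\in B,\ k\in[N].$$

**Proof.** We may assume that $B$ is nonempty. Put $\lambda=16\log(2m)$ and $N=\lceil64\lambda K\rceil$. After $k$ steps have been chosen, let $\epsilon_i$ be the expression inside the absolute value, divided by $u_i$. Define

$$\Psi_k=\sum_{i\in B}\cosh(\lambda\epsilon_i).$$

Apply Lemma 3.1 with

$$\nu_i=\frac{\cosh(\lambda\epsilon_i)}{\Psi_k},\qquad c(v)=\sum_{i\in B}\sinh(\lambda\epsilon_i)\frac{v_i}{u_i},$$

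and set $v^{k+1}=v/N$. The increment of $\epsilon_i$ is $\delta_i=(v_i-q_i+p_i)/(Nu_i)$. Since $|q-p|\le u$,

$$\sum_i\sinh(\lambda\epsilon_i)\delta_i=0,\qquad\sum_i\nu_i\delta_i^2\le\frac{4K}{N^2},\qquad\lambda|\delta_i|\le1 .$$

For $|\delta|\le1$ we have $\cosh(a+\delta)\le(1+\delta^2)\cosh a+\delta\sinh a$. It follows that $\Psi_{k+1}\le(1+4\lambda^2K/N^2)\Psi_k$. Thus $\Psi_k\le me^{\lambda/16}=2m^2$ for all $k\le N$. This gives $e^{\lambda|\epsilon_i|}\le(2m)^2$, that is, $|\epsilon_i|\le1/8$. □

**Lemma 3.3** *(Comparable points).* *Let $p,q\in C$ be positive, with $q/R\le p\le Rq$. They are joined by a walk with $O(n\log^2m\,\log(mR))$ steps.*

**Proof.** Suppose that $y,w\in C$, $w>0$ and $|y-w|\le\theta w$, where $0<\theta\le1/2$. The points $w$ and $w+(w-y)/\theta$ belong to $C$ and are bounded by $2w$. Apply Lemma 3.2 to them with $u=2w$ and $B=[m]$, and multiply the steps by $\theta$.

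Started at $y$, these steps stay within $\theta w/4$ of the segment $[y,w]$, so they form a walk. They end within $\theta w/4$ of $w$. Call this a *round*. It has $O(n\log^2m)$ steps.

Along $(1-t)p+tq$, the logarithmic derivative of each coordinate is at most $\min\{R,1/\min(t,1-t)\}$ in absolute value. We can therefore choose points $p=w^0,\dots,w^J=q$ on this segment with

$$J=O(1+\log R),\qquad |w^j-w^{j+1}|\le w^{j+1}/8.$$

A point within $w^j/8$ of $w^j$ is within $w^{j+1}/2$ of $w^{j+1}$, and one round brings it within $w^{j+1}/8$. After these $J$ rounds and $O(\log m)$ further rounds, we reach a point $y$ with $|y-q|\le m^{-3}q$.

Put $d=m^3(q-y)$, and let $S$ be the compact set of steps $v$ with $|v|\le2m^2q$. By Lemma 3.1, applied to $q$ and $q+d$ with $u=2q$, every linear functional attains its value at $d$ somewhere on $S$. By separation, $d\in\operatorname{conv}S$.

Carathéodory's theorem now writes $q-y$ as a sum of at most $n+1$ steps whose partial sums are bounded by $2q/m$ in absolute value. These steps complete the walk. □

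## 4. A chain of nearly rank-one rescalings

The ratio $R$ in Lemma 3.3 can be arbitrarily large. To deal with this, we change the scale of the slacks in essentially one direction at a time. In this section we assume that $\mathbf 1\in C$.

### 4.1. Definition

For positive vectors $s\le s'$, let $\rho_1\ge\dots\ge\rho_n\ge1$ be the square roots of the eigenvalues of $\|\cdot\|_s^2$ relative to $\|\cdot\|_{s'}^2$ on $W$. Then $\rho_1=\max_{v\ne0}\|v\|_s/\|v\|_{s'}$, and $\prod_j\rho_j$ is the ratio of the volumes of the two unit balls. The **excess** of the pair is

$$\operatorname{ex}(s,s')=\sum_{j\ge2}\log\rho_j .$$

Volume ratios multiply and $\rho_1$ is submultiplicative. Hence

$$\operatorname{ex}(s,s'')\ge\operatorname{ex}(s,s')+\operatorname{ex}(s',s'')\quad\text{whenever }s\le s'\le s''. \tag{4.1}$$

**Definition 4.1** *(Chain).* A vector $s\ge\mathbf 1$ is **realizable** if some $y\in C$ satisfies $s/m^2\le y\le3s$. A **chain** of length $T$ is a sequence $\mathbf 1=s^0\le\dots\le s^T$ of realizable vectors with $\operatorname{ex}(s^{t-1},s^t)\le1$ for all $t\in[T]$.

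**Lemma 4.1.** *Given a chain and indices $a<b$, there is a subspace $U\subseteq W$ of codimension at most $2(b-a)$ on which $\|v\|_{s^a}\le e\|v\|_{s^b}$. If $b=a+1$, codimension one suffices.*

**Proof.** For each consecutive pair, let $U_t$ be the span of the eigenvectors belonging to $\rho_2,\dots,\rho_n$. This hyperplane proves the last claim.

Let $U'=\bigcap_{a<t\le b}U_t$. By eigenvalue interlacing, each consecutive pair has volume ratio at most $e$ on $U'$. The pair $(s^a,s^b)$ therefore has volume ratio at most $e^{b-a}$ on $U'$. Its numbers $\rho_j$ on $U'$ are all at least one, so at most $b-a$ of them exceed $e$. Let $U$ be the span of the remaining eigenvectors. □

### 4.2. Existence of short chains

**Theorem 4.1.** *Let $x'\in C$. Put $s^*_i=x'_i$ if $x'_i>2$, and $s^*_i=1$ otherwise. There is a chain of length $O(m\log m)$ that ends at $s^*$.*

**Proof.** We work downward from $s^*$. A *state* is a pair $(I,s)$ with $I\subseteq I^*:=\{i:x'_i>2\}$, $s\ge\mathbf 1$, and $s_i=1$ outside $I$. Define

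$$\mathcal K_I=\{z\in W:z_i\ge0\text{ for }i\in I\},\qquad Z(I,s)=\int_{\mathcal K_I}e^{-\|z\|_s^2/2}\,dz .$$

The vector $d=x'-\mathbf 1\in W$ satisfies $|d|\le s^*$, and $d_i\ge s_i^*/2$ on $I^*$. Hence $\mathcal K_{I^*}$ contains the $\|\cdot\|_{s^*}$-ball of radius $1/2$ around $d$, and $\|d\|_{s^*}\le\sqrt m$. All the cones $\mathcal K_I$ thus have nonempty interior. Integration over this ball also gives

$$\log Z(\emptyset,s^*)\le\log Z(I^*,s^*)+O(m\log m). \tag{4.2}$$

To a state we associate the random vector $z$ with density $e^{-\|z\|_s^2/2}/Z(I,s)$ on $\mathcal K_I$, and its mean $\mu$. Polar coordinates give $\mathbb E\|z\|_s^2=n$, so

$$\|\mu\|_s\le\sqrt m. \tag{4.3}$$

For $i\in I$, the variable $z_i$ is nonnegative and has a log-concave density $\psi_i$.

Start from $(I^*,s^*)$, and repeat the following two operations until $I$ is empty.

*Tightening.* For all $i\in I$ simultaneously, replace $s_i$ by

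$$\tilde s_i=\max\{1,\min\{s_i,4\sqrt m\,\mu_i\}\}.$$

This multiplies the integrand by a function $\phi$ with values in $(0,1]$. Every changed coordinate has $\tilde s_i\ge4\sqrt m\,\mu_i$. By Lemma 2.3,

$$\mathbb E(1-\phi)\le\frac12\sum_{i\text{ changed}}\frac{2\mu_i^2}{16m\mu_i^2}\le\frac1{16}.$$

So $Z$ keeps at least $15/16$ of its value. For $i\in I$, the new mean satisfies

$$\tilde\mu_i\ge\mathbb E(z_i\phi)\ge\mu_i\Big(\frac1e-\frac1{16}\Big)\ge\frac{\mu_i}4.$$

Dropping the tildes, the new state therefore has

$$s_i\le\max\{1,m\mu_i\}\quad\text{for all }i\in I. \tag{4.4}$$

Record this vector $s$. By (4.3) and (4.4), the point $y=\mathbf 1+\mu/(2\sqrt m)$ belongs to $C$ and satisfies

$$\frac{s}{2m^{3/2}}\le y\le2s. \tag{4.5}$$

*Removal.* We claim that some $i\in I$ satisfies

$$\mathbb P(z_i\le2)\ge\frac1{8m^3\max\{1,\mu_i\}}. \tag{4.6}$$

If $\mu_i\le1$ for some $i\in I$, this follows from Markov's inequality. Otherwise (4.4) gives $\|\mu\|_s\ge1/m$.

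Apply the divergence theorem on $\mathcal K_I$ to the constant vector $\mu$ multiplied by the density of $z$. The divergence integrates to $-\|\mu\|_s^2$. Each facet lies in a hyperplane $\{z_i=0\}$ with $i\in I$, and the inward flux through it is $\mu_i\psi_i(0+)$. Hence

$$m^{-2}\le\|\mu\|_s^2\le\sum_{i\in I}\mu_i\psi_i(0+).$$

Choose $i$ with $\mu_i\psi_i(0+)\ge m^{-3}$. By log-concavity and Lemma 2.3, we have $\psi_i\ge\psi_i(0+)/8$ on $(0,\mu_i]$. This interval contains $(0,1]$, which proves (4.6).

Remove this $i$ from $I$ and set $s_i=1$. The cone can only grow. The new value of $Z$ is thus at least $e^{-2}\,\mathbb P(z_i\le2)$ times the old one.

*Total excess.* The process ends at $(\emptyset,\mathbf 1)$ after at most $m$ repetitions. List $s^*$, the recorded vectors, and $\mathbf 1$, in this nonincreasing order.

Suppose that $i$ is removed just after $s$ is recorded. The next vector in the list has $i$th entry $1$. Testing on $v=\mu$ and using (4.3), we see that this consecutive pair has

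$$\rho_1\ge\max\{1,\mu_i\}/\sqrt m.$$

By (4.6), the corresponding repetition decreases $\log Z$ by at most $\log\rho_1+O(\log m)$. Together with (4.2), this gives

$$\log Z(\emptyset,s^*)-\log Z(\emptyset,\mathbf 1)\le\sum_{\text{consecutive pairs}}\log\rho_1+O(m\log m).$$

The quantity $Z(\emptyset,s)$ is proportional to the volume of the unit ball of $\|\cdot\|_s$. The left side therefore equals the sum of $\sum_{j=1}^n\log\rho_j$ over the consecutive pairs. Subtracting the terms $\log\rho_1$ shows that the excesses sum to $O(m\log m)$.

*Subdivision.* Every vector in the list satisfies (4.5) for some $y\in C$. For $s^*$ use $(\mathbf 1+x')/2$, and for $\mathbf 1$ use $\mathbf 1$.

Let $s\le s'$ be consecutive vectors, with corresponding points $y,y'$. As $\theta$ runs over $[0,1]$, the vector $s(\theta)=\max\{s,\theta s'\}$ increases continuously from $s$ to $s'$. It is realized by the point $(1-\theta/2)y+(\theta/2)y'$.

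As long as the excess between the current vector and $s'$ exceeds one, cut off an initial piece of excess exactly one. By (4.1), this produces at most $1+\operatorname{ex}(s,s')$ pieces. Doing so for every consecutive pair gives the required chain. □

## 5. Length analysis

We now follow a chain upward. In this direction, errors made at an early scale remain small at every later scale. Fix a chain $s^0,\dots,s^T$, and put $\Gamma=m^8$.

**Definition 5.1** *(Ascent).* For $a<b$, an **$(a,b)$-ascent** is a finite sequence of steps such that

1. every step $v$ satisfies $|v|\le s^b$;
2. every partial sum is at least $-s^a$;
3. the total sum is at least $s^b/\Gamma-s^a$.

Thus an ascent spends at most $s^a$ of the available slack, and creates a fixed fraction of $s^b$.

**Lemma 5.1.** *For all $a<b$, there is an $(a,b)$-ascent with $O(\ell\log(2\ell)\log^3m)$ steps, where $\ell=b-a$.*

**Proof.** Write $s=s^a$ and $s'=s^b$. Let $y\in C$ realize $s'$, and put $d=y-\mathbf 1$ and $u=\max\{\mathbf 1,y\}$. Then $s'/m^2\le u\le3s'$. On the subspace $U$ of Lemma 4.1, we have

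$$\|v\|_s\le3e\|v\|_u. \tag{5.1}$$

*The case $\ell=1$.* Here $U$ is the kernel in $W$ of a linear functional $c$. Apply Theorem 3.1 with $p=\mathbf 1$, $q=y$ and $\omega_i=1/u_i$. It gives a step $v$ with $v-d\in U$ and $\|v\|_u\le m^2$. By (5.1),

$$\|v-d\|_s\le3e(m^2+\sqrt m)\le m^3-1 .$$

Hence $v\ge s'/m^2-m^3s$ and $|v|\le3m^2s'$. The single step $v/m^3$ is an ascent.

*The case $\ell\ge2$.* Let $j=\lfloor(a+b)/2\rfloor$. Concatenate an $(a,j)$-ascent multiplied by $1/2$ and a $(j,b)$-ascent multiplied by $1/(2\Gamma)$. The first creates the slack that the second spends. All partial sums are at least $-s/2$, and the total is at least

$$\frac{s'}{2\Gamma^2}-\frac s2\ \ge\ \alpha_0u-\frac s2,\qquad\alpha_0:=\frac1{6\Gamma^2}.$$

It remains to increase the coefficient $\alpha_0$.

Let $B=\{i:u_i\ge m^3s_i\}$. For $v\in U$ and $i\in B$, inequality (5.1) gives

$$|v_i|/u_i\le m^{-3}\|v\|_s\le m^{-2}\|v\|_u .$$

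So $B$ has rank at most $\min\{2\ell,n\}$ at scale $u$. Lemma 3.2, applied to $\mathbf 1$ and $y$, gives a sequence of $O(\ell\log^2m)$ steps, which we call a *block*.

For $i\in B$ we have $d_i=u_i-1\ge7u_i/8$. In this coordinate, the partial sums of the block are at least $-u_i/8$ and its total is at least $u_i/2$. For $i\notin B$, all partial sums have absolute value at most $m^2u_i\le m^5s_i$. Taking all coordinates together, the block has

$$\text{partial sums}\ge-u-m^5s,\qquad\text{total}\ge u/2-2m^5s. \tag{5.2}$$

Suppose that the steps chosen so far have total at least $\alpha u-\eta s$. Append the block multiplied by $\alpha$. By (5.2), the new partial sums are at least $-(\eta+\alpha m^5)s$, and the new total is at least

$$\tfrac32\alpha u-(\eta+2\alpha m^5)s .$$

Start with $(\alpha,\eta)=(\alpha_0,1/2)$, and repeat until $\alpha\ge m^{-6}$. This takes $O(\log m)$ blocks. The multipliers used form a geometric sequence with sum at most $3m^{-6}$, so $\eta$ never exceeds $1/2+6/m\le1$.

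All partial sums are therefore at least $-s$. The final total is at least $m^{-6}u-s\ge s'/\Gamma-s$. Each appended step is bounded in absolute value by $m^{-4}u\le s'$. We have obtained an $(a,b)$-ascent.

The number of steps satisfies $N(1)=1$ and

$$N(\ell)\le N(\lfloor\ell/2\rfloor)+N(\lceil\ell/2\rceil)+O(\ell\log^3m),$$

which gives the stated bound. □

**Theorem 5.1** *(Near-linear walks).* *Let $C$ be a pointed polyhedron defined by $m\ge2$ inequalities, and let $V_C$ be any complete feasible directions set of $C$. For all $x,x'\in C$, the point $x'$ can be reached from $x$ by $O(m\log^5m)$ updates of the form (1.1), each parallel to an edge of $C$.*

**Proof.** By Lemma 2.1, it suffices to construct a walk.

We first move to positive points. Let $w\in C$ be positive. By Lemma 2.1 and Carathéodory's theorem, $w-x$ is a sum of at most $n$ steps belonging to $D_x$. All their partial sums belong to $D_x$. Multiplied by a small $\theta>0$, these steps form a walk from $x$ to the positive point $x+\theta(w-x)$. The same applies to $x'$. At a cost of $2n$ steps, we may thus assume that $x,x'>0$.

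Rescale the coordinates so that $x=\mathbf 1$. Take the chain of Theorem 4.1, repeating a vector if necessary so that $T\ge1$. Since $T=O(m\log m)$, Lemma 5.1 gives a $(0,T)$-ascent with $N=O(m\log^5m)$ steps.

Multiply these steps by $1/2$ and start at $\mathbf 1$. Every point visited is at least $\mathbf 1/2$, so we obtain a walk. Its endpoint $y$ satisfies

$$\frac{s^*}{2\Gamma}\le y\le(1+N)s^*\le m^2s^* .$$

We also have $s^*\le\max\{\mathbf 1,x'\}\le2s^*$. In the original coordinates, it follows that

$$\frac{\max\{x,x'\}}{4m^8}\le y\le m^2\max\{x,x'\}. \tag{5.3}$$

Exchanging the roles of $x$ and $x'$ gives a walk with $O(m\log^5m)$ steps from $x'$ to a point $y'$ that also satisfies (5.3). Lemma 3.3, with $R=4m^{10}$, joins $y$ to $y'$ in $O(n\log^3m)$ steps. Concatenating the first walk, this connection, and the reverse of the second walk completes the proof. □

**Remark 5.1** *(Staying near the segment).* Suppose that $C$ is bounded, and let $k$ be a positive integer. For $j=0,\dots,k-1$ in turn, follow the points

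$$\frac{jx'+(k-1-j)x+y}{k}$$

as $y$ runs through the walk of Theorem 5.1. This gives a walk from $x$ to $x'$ with $O(km\log^5m)$ steps. In every norm, it stays within $\operatorname{diam}(C)/k$ of the segment $[x,x']$. Any feasible update, such as a conditional gradient update [6] or a projected gradient update [1], can thus be reproduced exactly and traced closely using only the directions of $V_C$.

## Data availability

This work is theoretical and involves no data.
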